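\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\Var}{\mathbf V}
\newcommand{\Prob}{\mathbf P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\gen}[1]{\langle #1\rangle}
\let\epsilon\varepsilon

\title{A Zero--One Law and the Exact Price of Unknown Scale\\ in Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded kurtosis is one of many scale free assumptions that permit logarithmic regret. Here the optimal leading constant is found for all such assumptions at once. Suppose the optimal arm belongs to a known class that contains the Gaussians and is invariant under shifts and positive scalings. Then the best coefficient of $\sigma^2\log(n)/\Delta$ in the regret is $2+\lim_{q\to0}b(q)^2/q$, where $b(q)$ is the largest mean of an independent sum from the class that lies within total variation $q$ of a standard Gaussian. Classes that are closed under sums also obey a zero--one law. Either no consistent strategy has logarithmic regret on any non-trivial Gaussian bandit, or one scale free strategy has logarithmic regret throughout the class, adapts to every moment, and attains the Burnetas--Katehakis bound at every arm with finite variance and entropy. The second case holds exactly when the mean has a positive breakdown point within the class.
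\end{abstract}

\section{Introduction}

\citet{Lat17} showed that a bandit strategy can do without the scale of the rewards if it knows a bound on their kurtosis, and he asked for the optimal constants. This paper treats the assumption itself as the unknown. Which scale free assumptions work, and what exactly does each one cost? Both questions turn out to be answered by one curve from robust statistics.

There are $k\ge2$ arms with unknown laws $\nu_1,\ldots,\nu_k$ and finite means $\mu_i$. The $s$th play of arm $i$ returns the $s$th term of an i.i.d.\ sequence with law $\nu_i$, independently across arms. Write $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i(n)$ count the plays of arm $i$ in $n$ rounds. The regret is
\[
\cR_n=\sum_{i=1}^k\Delta_i\E[T_i(n)]\,.
\]
A strategy is \emph{consistent} on a bandit if $\cR_n=o(n^\epsilon)$ for all $\epsilon>0$. For $X\sim\nu_i$ let $\sigma_{i,\alpha}=(\E|X-\mu_i|^\alpha)^{1/\alpha}$ and $\sigma_i=\sigma_{i,2}$, and let $\kappa_i$ be the kurtosis. These may be infinite, and a point mass is assigned kurtosis $1$.

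With Gaussian rewards of known variance, arm $i$ costs $2\sigma_i^2\log(n)/\Delta_i$. If the rewards are only known to be bounded or light tailed, with an unknown scale, then logarithmic regret is impossible \citep{Lat17,ANKJ21,HS23}. Adapting to unknown moments likewise needs an assumption \citep{GMGM24,GM26}. Table~\ref{tab:known} lists scale free assumptions that are known to suffice.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|lll|}
\hline
\textbf{Assumption}&\textbf{Reference}&\textbf{Coefficient of $\sigma_i^2\log(n)/\Delta_i$}\\\hline
Gaussian, unknown variance&\citet{CHK18}&$2$ for small gaps\\
Bounded kurtosis&\citet{Lat17}&a universal constant\\
Symmetric&\citet{TSC25}&of order $\log n$\\
Visible tails, $\cV(a,q_0)$&\citet{DN26}&between $2+a^2$ and $4000^2(1+a)^2$\\\hline
\end{tabular}
\caption{Earlier results under scale free assumptions}\label{tab:known}
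\end{table}

The last row is the closest earlier work. For $a\ge0$ and $q_0\in(0,1/2]$, the class $\cV(a,q_0)$ consists of the laws for which
\begin{equation}\label{eq:visible}
\E[X]-\E[X\mid X\in E]\le a\sqrt{\frac{w}{1-w}\Var[X\mid X\in E]}
\end{equation}
whenever $w=\Prob(X\notin E)\in(0,q_0]$ and the conditional variance is finite. \citet{DN26} prove that a class of optimal arms permits regret of order $\sum_i(\Delta_i+\sigma_i^2/\Delta_i)\log n$ against arbitrary competitors exactly when it lies in some $\cV(a,q_0)$. Their classes cover the symmetric laws. They also exhibit a strictly nested continuum of larger classes, on which the regret is logarithmic but depends more heavily on the gaps.

The new ingredient here is addition. Gaussianity, symmetry, log-concavity and a kurtosis bound $\kappa\ge3$ all survive the addition of independent noises.

\begin{definition}
A \emph{scale free class} is a set of laws with finite means that contains $\gamma=\cN(0,1)$ and is invariant under increasing affine maps. A \emph{noise model} is a scale free class that is closed under independent sums. The smallest noise model containing a set $\cG$ is written $\gen\cG$.
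\end{definition}

Let $\mu(Q)$ denote the mean of $Q$. The \emph{bias curve} of a noise model $\cH$ is
\[
b(q)=\sup\{\mu(Q):Q\in\cH,\ \TV(Q,\gamma)\le q\}\in[0,\infty]\,,\qquad q\in(0,1)\,.
\]
Its \emph{breakdown point} $p\in[0,1]$ and its \emph{price} $\rho\in[1,\infty]$ are
\begin{equation}\label{eq:rho}
p=\sup\big(\{0\}\cup\{q:b(q)<\infty\}\big)\,,\qquad
\rho=1+\inf_{0<q<1}\frac{b(q)^2}{2q}\,.
\end{equation}
Thus $p>0$ if and only if $\rho<\infty$. The infimum will be shown to equal the limit as $q\to0$. The first two notions are the maximum bias and the breakdown point of robust statistics \citep{Hub64,Ham71}, except that the contaminated law must stay in $\cH$.

Call a law \emph{regular} if it has finite variance and a density $f$ with $\int f|\log f|<\infty$. Any bounded density with finite variance qualifies. Finally, let
\[
I(\nu,\theta)=\inf\{\KL(\nu,Q):Q\in\cH,\ \mu(Q)>\theta\}\,.
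\]

\begin{theorem}\label{thm:main}
Let $\cH$ be a noise model. If $p=0$, then every strategy that is consistent on all of $\cH^k$ has $\cR_n/\log n\to\infty$ on every bandit in $\cH^k$ with a regular suboptimal arm.

If $p>0$ and some optimal arm has its law in $\cH$, then the scale free algorithm of \S\ref{sec:alg} satisfies the following for every suboptimal arm $i$.
\begin{enumerate}
\item[(a)] $\E[T_i(n)]=O(\log n)$. Moreover, there is a $C$ depending only on $\cH$ such that for all $n\ge2$ and all $\alpha\in(1,2]$,
\[
\E[T_i(n)]\le C\left(1+\left(\frac{C\sigma_{i,\alpha}}{\Delta_i}\right)^{\alpha/(\alpha-1)}\right)\log n\,.
\]
\item[(b)] For each $\epsilon>0$ there are $n_0$ and $C'$, depending only on $\epsilon$ and $\cH$, such that if $\sigma_i<\infty$ and $n\ge n_0$, then
\[
\E[T_i(n)]\le\left((2\rho+\epsilon)\frac{\sigma_i^2}{\Delta_i^2}+B_i\right)\log n\,.
\]
Here $B_i$ is finite, is at most $C'\kappa_i$, and depends only on $\epsilon$, on $\cH$, and on $\nu_i$ up to location and scale.
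\item[(c)] If $\nu_i$ is regular, then $\E[T_i(n)]/\log n\to1/I(\nu_i,\mu^*)$.
\end{enumerate}
\end{theorem}

The next theorem removes closure under sums. It gives the best leading constant, in a bound of the form proved by \citet{Lat17}, for an arbitrary scale free class $\cG$. Call $A>0$ \emph{attainable} for $\cG$ if there are a strategy and a constant $B$ such that
\begin{equation}\label{eq:attain}
\limsup_{n\to\infty}\frac{\cR_n}{\log n}\le\sum_{i:\Delta_i>0}\left(\frac{A\sigma_i^2}{\Delta_i}+B\Delta_i\min\left\{\kappa_i,\ 1+\frac{\sigma_i^2}{\Delta_i^2}\right\}\right)
\end{equation}
on every bandit that has an optimal arm in $\cG$.

\begin{theorem}\label{thm:all}
For every scale free class $\cG$, the infimum of the attainable constants is $2\rho$, where $\rho$ is the price of $\gen\cG$. In particular, no constant is attainable if $\rho=\infty$.
\end{theorem}

Theorem~\ref{thm:main} leaves no middle ground. If a strategy that is consistent over a noise model has logarithmic regret on a single Gaussian bandit with a suboptimal arm, then $p>0$ and all of (a)--(c) follow. So the intermediate classes of \citet{DN26} have no counterpart among noise models. Theorem~\ref{thm:all} says that closing a class under sums does not change its optimal leading constant.

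The two numbers in (\ref{eq:rho}) describe the two ends of the regret. A Gaussian arm must be played about $2\rho\sigma^2\log(n)/\Delta^2$ times when its gap is small, and about $\log(n)/\log\frac1{1-p}$ times when its gap is large (Theorem~\ref{thm:geometry}). Hence $\rho$ is the factor lost relative to a Gaussian of known variance, and $1/p$ takes the place of the kurtosis in Lattimore's bound. Table~\ref{tab:models} gives examples, which are verified in Appendix~\ref{app:table}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{8.3cm}ll|}
\hline
\textbf{Noise model}&$\rho$&$p$\\\hline
Gaussian; log-concave&$1$&$1$\\
Kurtosis at most $\kappa$, where $\kappa\ge3$&$1$&$\frac12-\frac12\sqrt{\frac{\kappa-1}{\kappa+3}}$\\
Symmetric with finite mean&$1$&$1/2$\\
A Gaussian plus any independent noise with at most $v$ times its variance&$1+v/2$&$1$\\
$\gen{\cV(a,q_0)}$, where $q_0<1/2$&$1+a^2/2$&positive\\
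Subgaussian; infinitely divisible; zero skewness&$\infty$&$0$\\\hline
\end{tabular}
\caption{Prices and breakdown points}\label{tab:models}
\end{table}

The formula for $\rho$ has a simple reading. The mean of $\gamma$ can be raised by $s$ with a shift, at a cost of $s^2/2$ in relative entropy. If $b(q)\approx L\sqrt q$, it can also be raised by $L\sqrt t$ with outliers of probability $t$, at a cost of $t$. The cheapest combination that gains $r$ costs $r^2/(2+L^2)$. Smooth perturbations and outliers both appear in the lower bound of \citet{Lat17}, and \citet{DN26} combine them in this way for their class. The work below shows that $b$ always has this square-root form when $p>0$, and that no class contains a cheaper perturbation.

\paragraph{Contributions}
The main results are the zero--one law and the exact constant $2\rho$, with an algorithm (\S\ref{sec:alg}) and matching lower bounds (\S\ref{sec:lower}). For $\cV(a,q_0)$ the leading coefficient falls from $4000^2(1+a)^2$ to the optimal $2+a^2$, although the lower-order term now depends on the shape of the suboptimal arm. Theorem~\ref{thm:equiv} shows that all the assumptions with finite price are instances of one self-normalised inequality.

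Two parts of Theorem~\ref{thm:main} have precedents. The rates in (a) were obtained with known moments by \citet{BCL13} and for visible tails by \citet{DN26}, who also treat arms with only a first moment. What is new is that they are forced by logarithmic regret on one bandit. Regarding (c), \citet{Ram26} shows that the Burnetas--Katehakis bound is unattainable for some classes and attainable under a semicontinuity condition. In a noise model the semicontinuity needed here is automatic at regular laws.

\paragraph{Additional notation}
The standard Gaussian density is $\varphi$, the point mass at $x$ is $\delta_x$, and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. The law of the average of $m$ independent samples from $\nu$ is $\nu^{(m)}$. Inequalities between measures are setwise. The lower bounds use the standard change of measure.

\begin{lemma}[\citealp{LR85,BK96}]\label{lem:bk}
Let arm $i$ be suboptimal and let $\mu(Q)>\mu^*$. If a strategy is consistent on the given bandit and on the bandit with $\nu_i$ replaced by $Q$, then on the former $\liminf_n\E[T_i(n)]/\log n\ge1/\KL(\nu_i,Q)$.
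\end{lemma}

\section{Algorithm and upper bound}\label{sec:alg}

Fix a noise model $\cH$. The algorithm applies a relative entropy confidence bound, in the spirit of \citet{CGMMS13} and \citet{AJK21}, to averages over blocks of every dyadic length. The empirical law is blurred slightly, as in the tests of \citet{ZG91} and \citet{RR26}.

\paragraph{Limits of the model}
Outliers must be allowed to escape to infinity. Let $\cP$ be the set of probability measures on $[-\infty,\infty]$ with the weak topology, which is compact and metrisable. Increasing affine maps, and convolution with a law on $\R$, act continuously on $\cP$ and leave the masses at $\pm\infty$ in place. Let
\[
d(P,Q)=\sup_{x\in\R}\big|P[-\infty,x]-Q[-\infty,x]\big|\,.
\]
Both $d$ and $\KL$ are jointly lower semicontinuous on $\cP$ (for $\KL$ see \citealp{Pos75}).

For $\theta\in\R$ let $\cC_\theta$ be the closure in $\cP$ of $\{Q\in\cH:\mu(Q)>\theta\}$, and let $\cC_\infty=\bigcap_\theta\cC_\theta$. These compact sets decrease in $\theta$ and contain $\delta_\infty$. They have two further properties.
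\begin{enumerate}
\item[(C1)] Each $Q\in\cH$ lies in $\cC_{\mu(Q)}$. An increasing affine map $g$ sends $\cC_\theta$ onto $\cC_{g(\theta)}$. Convolution with $\nu\in\cH$ sends $\cC_\theta$ into $\cC_{\theta+\mu(\nu)}$.
\item[(C2)] If $Q_j\in\cC_{\theta_j}$, $Q_j\to Q$ and $\theta_j\to\theta\in(-\infty,\infty]$, then $Q\in\cC_\theta$.
\end{enumerate}
Property (C1) follows from the definition of a noise model, using a small shift for its first claim. For (C2), shift $Q_j$ by $\theta-\theta_j$ when $\theta$ is finite, and use monotonicity when it is not.

For $\eta\in[0,1]$, $\nu\in\cP$ and $\theta\in(-\infty,\infty]$ define
\[
K_\eta(\nu,\theta)=\min\{\KL(P,Q):P\in\cP,\ d(P,\nu)\le\eta,\ Q\in\cC_\theta\}\,.
\]
This is non-increasing in $\eta$ and non-decreasing in $\theta$. It is unchanged when the same increasing affine map is applied to $\nu$ and $\theta$.

\begin{lemma}\label{lem:lsc}
$K_\eta(\nu,\theta)$ is jointly lower semicontinuous in $(\eta,\nu,\theta)$.
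\end{lemma}

\begin{proof}
Along a convergent sequence of arguments, any subsequence of minimisers $(P_j,Q_j)$ has a limit point. This point is feasible for the limiting arguments by (C2) and the lower semicontinuity of $d$. Conclude by the lower semicontinuity of $\KL$.
\end{proof}

\paragraph{Upper confidence bounds}
For integers $J\ge2$ and $\beta\ge0$ put
\[
\ell(J,\beta)=\frac{\beta+3J\log J}{J(J-1)}\,,
\]
which decreases in $J$. The following concentration bound holds for every distribution. The statistic in its proof is a spacings statistic of the kind studied by \citet{Ran84}.

\begin{lemma}\label{lem:spacings}
Let $\hat\nu$ be the empirical law of $J^2-1$ independent samples from a law $Q$ on $\R$. With probability at least $1-J^{-J}e^{-\beta}$, there is a $P$ with $d(P,\hat\nu)\le1/J$ and $\KL(P,Q)\le\ell(J,\beta)$.
\end{lemma}

\begin{proof}
The quantile function of $Q$ is monotone, so pushing two laws forward by it increases neither $d$ nor $\KL$. It is therefore enough to treat the case where $Q$ is uniform on $(0,1)$.

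Let $u_j$ be the $(jJ)$th order statistic for $1\le j<J$, and let $u_0=0$ and $u_J=1$. The spacings $D_j=u_j-u_{j-1}$ are Dirichlet with all $J$ parameters equal to $J$. Give $P$ the density $1/(JD_j)$ on $[u_{j-1},u_j)$. On this interval the distribution functions of $P$ and $\hat\nu$ both lie in $[(j-1)/J,\,j/J]$, so $d(P,\hat\nu)\le1/J$. Also $S=\KL(P,Q)=-\frac1J\sum_j\log(JD_j)$, and the Dirichlet integral gives
\[
\E\big[e^{J(J-1)S}\big]=J^{-J(J-1)}\frac{(J^2-1)!}{((J-1)!)^{J+1}}
=\left[J^{-J(J-1)}\frac{(J^2-J)!}{((J-1)!)^J}\right]\binom{J^2-1}{J-1}\le J^{2J}\,,
\]
because the bracket is a multinomial probability. Apply Markov's inequality.
\end{proof}

Given a sequence of rewards, let $\hat\nu_{m,J}$ be the empirical law of the averages of its first $J^2-1$ disjoint blocks of length $m$. Define
\begin{align*}
U_{m,J}(\beta)&=\sup\{\theta\in\R:K_{1/J}(\hat\nu_{m,J},\theta)\le\ell(J,\beta)\}\,,\\
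\tilde\mu(T,\beta)&=\min\{U_{m,J}(\beta):m\in\{1,2,4,\ldots\},\ J\ge2,\ m(J^2-1)\le T\}\,,
\end{align*}
where $\sup\emptyset=-\infty$ and $\min\emptyset=\infty$. By Lemma~\ref{lem:lsc}, $U_{m,J}(\beta)\ge\theta$ if and only if $K_{1/J}(\hat\nu_{m,J},\theta)\le\ell(J,\beta)$. This condition defines a closed set of samples, so the bounds are measurable.

Suppose the rewards have law $\nu\in\cH$. Then $\nu^{(m)}\in\cC_{\mu(\nu)}$ for every $m$. Since $\sum_{J\ge2}J^{-J}\le1/3$, Lemma~\ref{lem:spacings} and a union bound give
\begin{equation}\label{eq:optimism}
\Prob\big(\tilde\mu(T,\beta)<\mu(\nu)\text{ for some }T\le t\big)\le\tfrac13(1+\log_2t)e^{-\beta}\,.
\end{equation}

\paragraph{Algorithm}
Let $\beta_t=\log t+3\log(1+\log t)$, and let $\tilde\mu_i$ be the bound above computed from the rewards of arm $i$. In round $t$, play the arm that maximises $\tilde\mu_i(T_i(t-1),\beta_t)$, with ties going to the smallest label. An increasing affine transformation of all the rewards leaves the actions unchanged.

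\begin{lemma}\label{lem:pulls}
There is a universal finite function $\Psi$ with the following properties. For each $\eta\in(0,1]$, $\Psi(n,x,\eta)/\log n\to1/x$ uniformly over $x$ in compact subsets of $(0,\infty)$. If some optimal arm is in $\cH$, $m$ is a power of two and $K_\eta(\nu_i^{(m)},\mu^*)>x>0$, then
\[
\E[T_i(n)]\le m\Psi(n,x,\eta)\,.
\]
\end{lemma}

\begin{proof}
Let $J_0$ be the least $J\ge2/\eta$ with $\ell(J,\beta_n)\le x$. Let $J_*$ be the least $J\ge J_0$ for which the rewards of arm $i$ satisfy $d(\hat\nu_{m,J},\nu_i^{(m)})\le\eta/2$. By the triangle inequality, for all $t\le n$,
\[
K_{1/J_*}(\hat\nu_{m,J_*},\mu^*)\ge K_\eta(\nu_i^{(m)},\mu^*)>x\ge\ell(J_*,\beta_t)\,.
\]
So after $m(J_*^2-1)$ plays, the index of arm $i$ stays below $\mu^*$ until round $n$. Any further play requires the index of the optimal arm in $\cH$ to be below $\mu^*$ as well. By (\ref{eq:optimism}), the expected number of such rounds is at most
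\[
\sum_{t\ge1}\frac{1+\log_2t}{3t(1+\log t)^3}\le1\,.
\]
Hence $\E[T_i(n)]\le m\E[J_*^2]$. The empirical law of $N$ samples is at distance more than $s$ from the truth with probability at most $2e^{-2Ns^2}$ \citep{Mas90}. Therefore
\[
\E[J_*^2]\le J_0^2+\sum_{J\ge2}2(2J+1)e^{-(J^2-1)\eta^2/2}=:\Psi(n,x,\eta)\,.
\]
Finally $J_0^2/\log n\to1/x$. The convergence is locally uniform because $J_0$ is monotone in $x$.
\end{proof}

It remains to bound $K_\eta$ from below. The facts required are collected in Theorem~\ref{thm:geometry}, whose proof does not involve the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:main} when $p>0$]
(a) Theorem~\ref{thm:geometry}(a) gives $K_0(\delta_0,1)>p$. By Lemma~\ref{lem:lsc} there is an $\eta\in(0,1)$, depending only on $\cH$, such that $K_\eta(\nu,1)>p$ whenever $\nu[-\eta,\eta]\ge1-\eta$. Let $m$ be the least power of two for which the average $\bar X_m\sim\nu_i^{(m)}$ satisfies
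\[
\Prob(|\bar X_m-\mu_i|>\eta\Delta_i)\le\eta\,.
\]
It exists by the law of large numbers. Affine invariance gives $K_\eta(\nu_i^{(m)},\mu^*)>p$, so Lemma~\ref{lem:pulls} gives $\E[T_i(n)]\le Cm\log n$ for all $n\ge2$.

For $\alpha\in(1,2]$, the inequality of \citet{BE65} states that $\E|\bar X_m-\mu_i|^\alpha\le2m^{1-\alpha}\sigma_{i,\alpha}^\alpha$. Markov's inequality then shows that
\[
m\le2\max\left\{1,\ \left(\frac{2\sigma_{i,\alpha}}{\eta^2\Delta_i}\right)^{\alpha/(\alpha-1)}\right\}\,.
\]

(b) The case $\sigma_i=0$ is covered by (a). By Theorem~\ref{thm:geometry}(b) and (d), there is an $r>0$ such that $K_0(\gamma,s)>s^2/(2\rho+\epsilon/2)$ for all $s\in[r,2r]$. By Lemma~\ref{lem:lsc} and compactness, the same inequality holds for $K_{2\eta}(\gamma,s)$ with some $\eta\in(0,1/2]$. Hence
\begin{equation}\label{eq:neargauss}
K_\eta(\nu,s)>\frac{s^2}{2\rho+\epsilon/2}\qquad\text{whenever }d(\nu,\gamma)\le\eta\text{ and }s\in[r,2r]\,.
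\end{equation}
Both $r$ and $\eta$ depend only on $\epsilon$ and $\cH$.

By the central limit theorem there is an $m_i\ge1$ such that the standardisation of $\nu_i^{(m)}$ is within $\eta$ of $\gamma$ for all $m\ge m_i$. The Berry--Esseen theorem bounds this distance by $\sqrt{\kappa_i/m}$, so one may take $m_i\le\kappa_i/\eta^2$.

If $r^2\sigma_i^2/\Delta_i^2<m_i$, then (a) with $\alpha=2$ gives $\E[T_i(n)]\le B_i\log n$, where $B_i=C(1+C^2m_i/r^2)$. Otherwise there is a power of two $m\ge m_i$ such that $s=\sqrt m\Delta_i/\sigma_i\in[r,2r]$. Then (\ref{eq:neargauss}), affine invariance and Lemma~\ref{lem:pulls} give, for all $n\ge n_0(\epsilon,\cH)$,
\[
\E[T_i(n)]\le m\,\frac{2\rho+\epsilon}{s^2}\log n=(2\rho+\epsilon)\frac{\sigma_i^2}{\Delta_i^2}\log n\,.
\]

(c) By (a), the algorithm is consistent whenever an optimal arm is in $\cH$. Lemma~\ref{lem:bk} therefore gives $\liminf_n\E[T_i(n)]/\log n\ge1/I(\nu_i,\mu^*)$, and in particular $I(\nu_i,\mu^*)>0$. Let $0<x<I(\nu_i,\mu^*)$. By Theorem~\ref{thm:geometry}(b) and Lemma~\ref{lem:lsc}, $K_\eta(\nu_i,\mu^*)>x$ for some $\eta>0$. Apply Lemma~\ref{lem:pulls} with $m=1$ and let $x$ increase to $I(\nu_i,\mu^*)$.
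\end{proof}

\section{Lower bounds}\label{sec:lower}

The following theorem connects the bias curve with relative entropy. It is proved in Appendix~\ref{app:geometry}.

\begin{theorem}\label{thm:geometry}
Every noise model has the following properties.
\begin{enumerate}
\item[(a)] $K_0(\delta_0,1)\ge\log\frac1{1-p}$.
\item[(b)] If $\nu$ is regular, then $I(\nu,\theta)=K_0(\nu,\theta)$ for all $\theta\in\R$.
\item[(c)] If $\nu\in\cH$ is regular, then $I(\nu,\theta)$ is non-decreasing in $\theta$ and tends to $\log\frac1{1-p}$ as $\theta\to\infty$.
\item[(d)] $I(\gamma,r)\le r^2/(2\rho)$ for all $r>0$, and
\[
\lim_{r\downarrow0}\frac{I(\gamma,r)}{r^2}=\frac1{2\rho}\,,\qquad \rho=1+\lim_{q\downarrow0}\frac{b(q)^2}{2q}\,.
\]
\end{enumerate}
\end{theorem}

When $p=0$, part (c) shows that $I(\nu,\theta)=0$ for every regular $\nu\in\cH$ and every $\theta$. Together with Lemma~\ref{lem:bk}, this proves the remaining case of Theorem~\ref{thm:main}. When $p>0$, parts (c) and (d) show that every strategy consistent on $\cH^k$ satisfies, on every Gaussian bandit,
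\[
\liminf_{n\to\infty}\frac{\cR_n}{\log n}\ge\sum_{i:\Delta_i>0}\max\left\{\frac{2\rho\sigma_i^2}{\Delta_i},\ \frac{\Delta_i}{\log\frac1{1-p}}\right\}\,.
\]

Now consider a class $\cG$ that is not closed under sums. The members of $\gen\cG$ are the finite independent sums of increasing affine images of laws in $\cG\cup\{\gamma\}$. The next lemma traces the bias of such a sum back to its terms.

\begin{lemma}\label{lem:split}
Let $X=X_1+\cdots+X_N$ be a sum of independent integrable variables, and suppose its law is within total variation $q$ of $\gamma$. Let $E_l$ be the closed interval of radius $q^{-1/8}$ about a median of $X_l$, and put
\[
w_l=\Prob(X_l\notin E_l)\,,\quad V_l=\Var[X_l\mid X_l\in E_l]\,,\quad e_l=\E[X_l]-\E[X_l\mid X_l\in E_l]\,.
\]
As $q\to0$, uniformly over all such sums,
\[
\sum_lw_l\le(1+o(1))q\,,\qquad\sum_lV_l\le1+o(1)\,,\qquad\sum_le_l=\E[X]+o(\sqrt q)\,.
\]
\end{lemma}

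One consequence is a direct test for a positive breakdown point.

\begin{theorem}\label{thm:equiv}
For any set $\cG$ of laws with finite means, the following are equivalent.
\begin{enumerate}
\item[(a)] $\gen\cG$ has a positive breakdown point.
\item[(b)] There is a $c>0$ such that for all $\lambda\ge0$ and every $X$ with law in $\cG$ and mean $\mu$,
\[
\E\left[\exp\big(\lambda(\mu-X)-c\lambda^2(\mu-X)^2\big)\right]\le1\,.
\]
\item[(c)] $\cG\subseteq\cV(a,q_0)$ for some $a$ and $q_0$.
\end{enumerate}
Moreover, $\gen{\cV(a,q_0)}$ has price at most $1+a^2/2$, with equality if $q_0<1/2$.
\end{theorem}

Both results are proved in Appendix~\ref{app:equiv}. Condition (b) is the one-sided canonical assumption in the theory of self-normalised processes \citep{PLS09}. \citet{Lat17} suggested that theory as a route to smaller constants. The theorem shows that its basic hypothesis is also necessary.

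\begin{proof}[Proof of Theorem~\ref{thm:all}]
Parts (a) and (b) of Theorem~\ref{thm:main}, applied to $\gen\cG$, show that every $A>2\rho$ is attainable.

Conversely, let $A$ be attainable with $B\ge1$. Take any law $\nu$ with variance $\sigma^2<\infty$ and kurtosis $\kappa$, any $\Delta>0$, and any $Q\in\cG$ with $\mu(Q)>\mu(\nu)+\Delta$. Consider the bandit with one Gaussian arm of mean $\mu(\nu)+\Delta$ and $k-1$ arms of law $\nu$. By (\ref{eq:attain}), the strategy is consistent on this bandit and on those obtained by replacing one copy of $\nu$ with $Q$. Lemma~\ref{lem:bk} gives
\begin{equation}\label{eq:twopoint}
\frac1{\KL(\nu,Q)}\le\frac{A\sigma^2}{\Delta^2}+B\min\left\{\kappa,\ 1+\frac{\sigma^2}{\Delta^2}\right\}\,.
\end{equation}
Taking $\nu$ and $Q$ Gaussian and letting $\Delta\to0$ shows that $A\ge2$.

Next, as in \citet{DN26}, take $\nu=Q(\cdot\mid E)$, where $0<w=Q(E^c)\le1/(4B)$ and $e=\mu(Q)-\mu(\nu)>0$. Then $\KL(\nu,Q)\le2w$. Letting $\Delta\uparrow e$ in (\ref{eq:twopoint}) gives $e^2\le4(A+B)w\sigma^2$. So $\cG\subseteq\cV(a,q_0)$ with $a=2\sqrt{A+B}$ and $q_0=1/(4B)$, and $\rho<\infty$ by Theorem~\ref{thm:equiv}.

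It remains to show that $A\ge2+L^2$ whenever $0<L<\sqrt{2\rho-2}$. Fix $L'$ strictly between $L$ and $\sqrt{2\rho-2}$. By (\ref{eq:rho}), for each $q$ there is a sum as in Lemma~\ref{lem:split} whose terms are in $\cG$ and whose mean is at least $L'\sqrt q$. Let $q\to0$.

By (\ref{eq:visible}), the terms with $V_l<w_l/\sqrt q$ contribute at most $2aq^{-1/4}\sum_lw_l=o(\sqrt q)$ to $\sum_le_l$. If every other term had $e_l\le L\sqrt{w_lV_l}$, then Cauchy--Schwarz would give $\sum_le_l\le(L+o(1))\sqrt q$, which contradicts Lemma~\ref{lem:split}. So for small $q$ some term satisfies
\[
e_l>L\sqrt{w_lV_l}\qquad\text{and}\qquad V_l\ge w_l/\sqrt q>0\,.
\]

Write $w=w_l$. Shift and scale this term so that its conditional law $P$ on $E_l$ has mean zero and variance one, and let $Q\in\cG$ be its unconditional law. Then $\mu(Q)>L\sqrt w$. The law $P$ is supported on $[-R,R]$, where $R=2q^{-1/8}/\sqrt{V_l}$, and $wR^2\le4q^{1/4}\to0$.

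Put $s=2\sqrt w/L$, so that $sR\to0$, and define $\nu(dx)=(1-sx)P(dx)$. This law has mean $-s$, variance $1+o(1)$ and kurtosis $O(R^2)$. Also
\[
\KL(\nu,Q)=\KL(\nu,P)+\log\frac1{1-w}=(1+o(1))\left(\frac{s^2}2+w\right)=(1+o(1))\frac{2+L^2}{L^2}\,w\,.
\]
Use (\ref{eq:twopoint}) with $\Delta=s+L\sqrt w=(2+L^2)\sqrt w/L$, and multiply through by $\KL(\nu,Q)$. The result is $1\le A/(2+L^2)+o(1)$, as required.
\end{proof}

\section{Summary}

A scale free assumption is summarised by how far it lets a small contamination of a Gaussian move the mean. For a noise model, the point where this curve becomes infinite decides whether logarithmic regret is possible and fixes the cost of large gaps. Its behaviour at zero fixes the cost of small gaps. Several matters are left unresolved.

\paragraph{Computation and lower-order terms}
The index involves an optimisation over the model, and no claim is made that it can be computed efficiently. The constants $C$, $C'$ and $n_0$ come from compactness. Explicit values for particular models would be useful.

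\paragraph{Irregular arms}
The algorithm plays any suboptimal arm at most $(1/K_0(\nu_i,\mu^*)+o(1))\log n$ times in expectation. This has been matched by a lower bound only for regular arms. For arms with atoms, a strategy may be able to exploit exact ties in the data.

\paragraph{Worst-case regret}
The confidence level used here has not been tuned for the minimax regret. I do not know whether the same constant $2\rho$ is attainable with $\log n$ replaced by $\log(n\Delta_i^2/\sigma_i^2)$.

\paragraph{Dependent noise}
When condition (b) of Theorem~\ref{thm:equiv} holds conditionally on the past, it yields a supermartingale. It is natural to ask for the exact price when the law of the noise may change from round to round.

\appendix

\section{Proof of Theorem~\ref{thm:geometry}}\label{app:geometry}

Two lemmas are needed. The first uses Gaussian smoothing to turn weak limits into statements about total variation. The second uses the central limit theorem to turn a very small contamination of a law into a contamination of a Gaussian of any chosen size.

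\begin{lemma}\label{lem:smooth}
Let $\theta\in(-\infty,\infty]$ and $w\in[0,1)$. If $Q\in\cC_\theta$ and $Q\ge(1-w)\gamma$, then $b(q)\ge\theta$ for all $q\in(w,1)$.
\end{lemma}

\begin{proof}
Take $Q_j\in\cH$ with $Q_j\to Q$ and $\liminf_j\mu(Q_j)\ge\theta$. Fix $s\in(0,1)$. Let $Q_j'\in\cH$ be the law of $sX+\sqrt{1-s^2}Z$, where $X\sim Q_j$ and $Z\sim\gamma$ are independent. The Gaussian kernel extends continuously by zero to $\pm\infty$. So the densities $g_j$ of $Q_j'$ converge pointwise, and their limit is at least $(1-w)\varphi$. By dominated convergence,
\[
\limsup_j\TV(Q_j',\gamma)=1-\liminf_j\int\min\{g_j,\varphi\}\le w\,.
\]
Hence $b(q)\ge s\theta$. Let $s\to1$.
\end{proof}

\begin{lemma}\label{lem:aggregate}
Let $r_j\downarrow0$, and let $Q_j\in\cH$ satisfy $Q_j\ge(1-w_j)P_j$. Suppose the laws $P_j$ have uniformly integrable squares and variances tending to $1$. Suppose also that for finite $\omega$ and $\theta$,
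\[
\frac{w_j}{r_j^2}\to\omega\qquad\text{and}\qquad\liminf_j\frac{\mu(Q_j)-\mu(P_j)}{r_j}\ge\theta\,.
\]
Then for every $t>0$ there is a $Q\in\cC_{\theta\sqrt t}$ with $Q\ge e^{-\omega t}\gamma$.
\end{lemma}

\begin{proof}
Let $m_j=\lceil t/r_j^2\rceil$. Consider $m_j^{-1/2}\sum_{s=1}^{m_j}(X_s-\mu(P_j))$ for i.i.d.\ $X_s$, and call its law $Q_j'$ when $X_s\sim Q_j$ and $P_j'$ when $X_s\sim P_j$. Then $Q_j'\in\cH$, $\liminf_j\mu(Q_j')\ge\theta\sqrt t$, and $Q_j'\ge(1-w_j)^{m_j}P_j'$. Lindeberg's theorem gives $P_j'\to\gamma$, and $(1-w_j)^{m_j}\to e^{-\omega t}$. By (C2), any limit point of $Q_j'$ has the stated properties.
\end{proof}

\paragraph{The breakdown point and part (a)}
I first show that
\begin{equation}\label{eq:breakdown}
\max_{Q\in\cC_\infty}Q(\R)=1-p\qquad\text{and}\qquad K_0(\nu,\infty)=\log\frac1{1-p}\quad\text{for all }\nu\in\cH\,.
\end{equation}
Let $Q\in\cC_\infty$. Scaling $Q$ by factors that tend to zero yields a member of $\cC_\infty$ with mass $Q(\R)$ at the origin. Convolving it with $\nu\in\cH$ yields a member of $\cC_\infty$ that dominates $Q(\R)\nu$. With $\nu=\gamma$, Lemma~\ref{lem:smooth} shows that $b(q)=\infty$ for all $q>1-Q(\R)$. Thus $Q(\R)\le1-p$.

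If $p=1$, this bound is attained by $\delta_\infty$. Otherwise take $q_j\downarrow p$ and $Q_j\in\cH$ with $\TV(Q_j,\gamma)\le q_j$ and $\mu(Q_j)>j$. Any limit point $Q$ lies in $\cC_\infty$ and has $Q[-M,M]\ge\gamma[-M,M]-p$ for every $M$. This proves the first claim in (\ref{eq:breakdown}).

The construction above now gives a member of $\cC_\infty$ that dominates $(1-p)\nu$. Also $\KL(\nu,Q)\ge-\log Q(\R)$ for every $Q\in\cP$. These two facts prove the second claim.

For (a), let $Q\in\cC_1$ and scale it by factors that tend to infinity. By (C2) the limit is in $\cC_\infty$, and it has the same atom at the origin as $Q$. So $Q(\{0\})\le1-p$, which means that $\KL(\delta_0,Q)\ge\log\frac1{1-p}$.

\paragraph{Parts (b) and (c)}
Clearly $I\ge K_0$. For the reverse, let $\nu$ be regular with density $f$, and let $Q\in\cC_\theta$ have $\KL(\nu,Q)<\infty$. Then $Q(\R)>0$, and the density $g$ of the absolutely continuous part of $Q$ is positive $\nu$-almost everywhere. For $s>0$ put
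\[
g_s(x)=\int_\R\frac1s\varphi\Big(\frac{x-y}s\Big)Q(dy)\,.
\]
Take $Q_j\in\cH$ with $\mu(Q_j)>\theta$ and $Q_j\to Q$. The laws $Q_j*\cN(0,s^2)$ are in $\cH$, their means exceed $\theta$, and their densities converge pointwise to $g_s$. Some bounded interval has $Q_j$-mass bounded away from zero for large $j$. So the logarithms of these densities are bounded in absolute value by a constant times $1+x^2$. By dominated convergence,
\begin{equation}\label{eq:smoothed}
I(\nu,\theta)\le\int f\log\frac f{g_s}\,.
\end{equation}

Let $s\to0$ through powers of two, and partition $\R$ into dyadic cells of length $s$. On a cell $D$, set $f_s=\nu(D)/s$ and $h_s=Q(D)/s$. The right side of (\ref{eq:smoothed}) equals
\[
\left(\int f\log f-\int f_s\log f_s\right)+\int f\log\frac{f_s}{h_s}+\int f\log\frac{h_s}{g_s}\,.
\]
The laws with densities $f_s$ converge to $\nu$ weakly and in second moment. Lower semicontinuity of $\KL(\cdot,\gamma)$ therefore shows that the first term has limit superior at most zero. The second term is at most $\KL(\nu,Q)$ by data processing. In the third term $h_s/g_s\le1/\varphi(1)$, and both $h_s$ and $g_s$ tend to $g$ almost everywhere by Lebesgue's differentiation theorem. By Fatou's lemma its limit superior is also at most zero.

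Hence $I(\nu,\theta)\le\KL(\nu,Q)$, which proves (b). Part (c) follows from (b) and (\ref{eq:breakdown}), because $K_0(\nu,\cdot)$ is non-decreasing and lower semicontinuous at $\infty$.

\paragraph{Part (d)}
If $p=0$, then $b\equiv\infty$ and the claim follows from (c). So assume that $p>0$, and let
\[
\Lambda=\limsup_{q\downarrow0}\frac{b(q)^2}q\in[0,\infty]\,,\qquad G=\liminf_{r\downarrow0}\frac{I(\gamma,r)}{r^2}\,.
\]
It suffices to prove the two inequalities
\begin{align}
I(\gamma,r)&\le\frac{r^2}{2+\Lambda}&&\text{for all }r>0\,,\label{eq:up}\\
G&\ge\frac1{2+b(q)^2/q}&&\text{whenever }b(q)<\infty\,.\label{eq:down}
\end{align}
Indeed, they give $1/(2\rho)\le G\le1/(2+\Lambda)\le1/(2\rho)$, so equality holds throughout.

\medskip\noindent\emph{Proof of (\ref{eq:up}).}
Shifting $\gamma$ deals with $\Lambda=0$. Otherwise let $0<L<\sqrt\Lambda$. Choose $q_j\downarrow0$ and $Q_j\in\cH$ with $\TV(Q_j,\gamma)\le q_j$ and $\mu(Q_j)\ge L\sqrt{q_j}$. Let $P_j$ be the normalisation of the common part $Q_j\wedge\gamma$, so that $(1-q_j)P_j$ is dominated by both $Q_j$ and $\gamma$.

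The measure $\gamma-Q_j\wedge\gamma$ is dominated by $\gamma$ and has mass at most $q_j$. Its second moment is therefore $o(1)$, and by Cauchy--Schwarz its first moment is $o(\sqrt{q_j})$. Hence $\mu(P_j)=o(\sqrt{q_j})$, and Lemma~\ref{lem:aggregate} applies with $r_j=\sqrt{q_j}$, $\omega=1$ and $\theta=L$. Shift the resulting law by $s$ and use part (b) to obtain
\[
I(\gamma,s+L\sqrt t)\le t+s^2/2\,.
\]
The choice $s=2r/(2+L^2)$ and $\sqrt t=Lr/(2+L^2)$ gives $I(\gamma,r)\le r^2/(2+L^2)$. Let $L\uparrow\sqrt\Lambda$.

\medskip\noindent\emph{Proof of (\ref{eq:down}).}
Note that $G\le1/2$. Choose a sequence $r\downarrow0$ and laws $Q=Q_r\in\cH$ with $\mu(Q)>r$ and $\KL(\gamma,Q)/r^2\to G$. The plan is to split $Q$ into a smooth part and outliers.

Write $Q=u\gamma+Q^\perp$, where $Q^\perp$ is singular, and set
\[
h=\min\{u,1/r\}\,,\qquad w=1-\int h\,d\gamma\,,\qquad P=\frac{h\gamma}{1-w}\,.
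\]
Then $Q\ge(1-w)P$. The function $F(x)=x-1-\log x$ is non-negative and has slope at least $1-r$ on $[1/r,\infty)$. Therefore
\begin{equation}\label{eq:cost}
\KL(\gamma,Q)=\int F(u)\,d\gamma+Q^\perp(\R)\ge\int F(h)\,d\gamma+(1-r)w\,.
\end{equation}
In particular, $w$ and $\int F(h)\,d\gamma$ are both $O(r^2)$. Since $F(x)\ge(\sqrt x-1)^2$, Cauchy--Schwarz gives $\int|h-1|\,d\gamma=O(r)$. Also $|h-1|\le1/r$. Splitting the integral at $|z|=r^{-1/4}$ shows that
\[
\int z^2|h(z)-1|\,\gamma(dz)\le O(r^{1/2})+\frac1r\int_{|z|>r^{-1/4}}z^2\,\gamma(dz)\to0\,.
\]
So the laws $P$ have uniformly integrable squares and variances tending to $1$.

For $y<1$, the inequality $F((1-y)x)\ge0$ rearranges to
\[
y(x-1)\le F(x)-y-\log(1-y)\,.
\]
Fix $c\in\R$, and apply this with $x=h(z)$ and $y=crz$ on $|z|\le r^{-1/4}$. Outside that set $|crz(h-1)|\le|cz|$, whose integral there is $o(r^2)$. Thus
\[
cr\int zh(z)\,\gamma(dz)\le\int F(h)\,d\gamma+\frac{c^2r^2}2+o(r^2)\,.
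\]
Taking $c=\pm1$ shows that $\mu(P)=O(r)$. Pass to a subsequence on which $\mu(P)/r\to\xi$ and $w/r^2\to\omega$. Taking $c=\xi$ and using (\ref{eq:cost}) gives
\[
\xi^2/2+\omega\le G\,.
\]

Lemma~\ref{lem:aggregate} now applies with $\theta=1-\xi$. Together with Lemma~\ref{lem:smooth}, it shows that $b(q)\ge(1-\xi)\sqrt t$ for every $t>0$ with $\omega t<q$. Since $b(q)$ is finite, it follows that $1-\xi\le b(q)\sqrt{\omega/q}$, including when $\omega=0$. By Cauchy--Schwarz,
\[
1\le\left(\xi+b(q)\sqrt{\omega/q}\right)^2\le\left(2+\frac{b(q)^2}q\right)\left(\frac{\xi^2}2+\omega\right)\le\left(2+\frac{b(q)^2}q\right)G\,.
\]
This proves (\ref{eq:down}) and the theorem.\qed

\section{Proofs of Lemma~\ref{lem:split} and Theorem~\ref{thm:equiv}}\label{app:equiv}

Let $X$ have mean $\mu$ and finite variance $V$, and let its law be within total variation $q$ of $\gamma$. Couple it with $Z\sim\gamma$ so that $X=Z$ outside an event $D$ with $\Prob(D)\le q$. Then
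\begin{equation}\label{eq:couple}
\begin{split}
(1-\Prob(D))\mu&=\E[X-\mu;D]-\E[Z;D]\,,\\
V&=\E[(Z-\mu)^2;D^c]+\E[(X-\mu)^2;D]\,.
\end{split}
\end{equation}
As $q\to0$ we have $\E[Z^2;D]=o(1)$, and hence $\E[Z;D]=o(\sqrt q)$.

\begin{lemma}\label{lem:fourth}
If in addition $\E[(X-\mu)^4]=o((1+V)^2/q)$, then $\mu=o(\sqrt q)$ and $V\le1+o(1)$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $\E[(X-\mu)^2;D]=o(1+V)$. The first line of (\ref{eq:couple}) then gives $\mu^2=o(q(1+V))$, and the second gives $V\le1+\mu^2+o(1+V)$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Write $M=q^{-1/8}$ and let $c_l$ be the chosen median of $X_l$. Put $q'=\Prob(|X|>M/2)$, so that $q'\le(1+o(1))q$. The variable $S_l=X-X_l+c_l$ is independent of $X_l$, and $X_l-c_l$ is non-negative with probability at least $1/2$ and non-positive with probability at least $1/2$. Hence $\Prob(|S_l|>M/2)\le2q'$.

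Let $W_l=w_1+\cdots+w_l$ and $W_0=0$. The events
\[
\{X_l\notin E_l\}\cap\{X_j\in E_j\text{ for all }j<l\}\cap\{|S_l|\le M/2\}
\]
are disjoint, and each implies $|X|>M/2$. The $l$th has probability at least $w_l(1-W_{l-1}-2q')$. Summing over the first $l$ of them gives $q'\ge W_l(1-W_{l-1}-2q')$. When $q'\le1/8$, induction on $l$ yields $W_l\le q'/(1-4q')\le2q'$. This is the first claim.

Let $X'$ be a sum of independent variables whose laws are those of the $X_l$ conditioned on $E_l$. Its variance is $V=\sum_lV_l$ and its mean is $\mu'=\E[X]-\sum_le_l$. For small $q$, its law is within total variation $q+W_N\le3q$ of $\gamma$. Each term is within $2M$ of its mean, so
\[
\E[(X'-\mu')^4]\le3V^2+4M^2V\le4q^{-1/4}(1+V)^2\,.
\]
Lemma~\ref{lem:fourth} gives the other two claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
\emph{(a) implies (b).} Let $\psi(y)=\max\{-1,\min\{y,1\}\}$. I claim that there is an $L\ge2$ such that
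\begin{equation}\label{eq:griffin}
\E[\psi(Y)]\le L\,\E[\psi(Y)^2]
\end{equation}
for every $Y=\lambda(\mu-X)$ with $\lambda>0$ and $X$ from $\cG$. This is a one-sided, uniform version of the condition of \citet{Gri02} for tightness of Student's statistic.

If the claim fails, there are $Y_j$ for which $u_j=\E[\psi(Y_j)]$ and $v_j=\E[\psi(Y_j)^2]$ satisfy $u_j>jv_j$. Since $u_j^2\le v_j$, we have $u_j\to0$. Let $m_j=\lceil1/u_j\rceil$, so that $m_ju_j\to1$ and $m_jv_j\to0$. Let $S_j$ be the sum of $m_j$ independent copies of $Y_j$. With probability at least $1-m_jv_j$, no term is changed by $\psi$. The sum of the clipped terms has mean $m_ju_j$ and variance at most $m_jv_j$. Therefore $S_j\to1$ in probability.

But $1-S_j$ has mean $1$ and its law is in $\gen\cG$. So $\delta_0\in\cC_1$, which contradicts Theorem~\ref{thm:geometry}(a). This proves (\ref{eq:griffin}).

Now let $\epsilon=1/(4L)\le1/8$. For all real $y$,
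\[
\exp(\epsilon y-y^2)\le1+\epsilon\psi(y)-\psi(y)^2/4\,.
\]
For $|y|\ge1$, the left side is at most $e^{-7/8}<5/8$ and the right side is at least $5/8$. For $|y|\le1$, the exponent $z$ is at most $1/256$ and $|z|\le9|y|/8$, so $e^z\le1+z+0.51z^2\le1+z+3y^2/4$. Taking expectations and using (\ref{eq:griffin}) gives $\E[\exp(\epsilon Y-Y^2)]\le1$. Since $\lambda$ was arbitrary, this is (b) with $c=\epsilon^{-2}$.

\emph{(b) implies (c).} Assume without loss of generality that $c\ge1$. Let $0<w=\Prob(X\notin E)\le1/(16c)$. Suppose that $e=\mu-\E[X\mid X\in E]>0$ and that $V=\Var[X\mid X\in E]$ is finite. Restrict the expectation in (b) to $E$ and apply Jensen's inequality to get
\[
2w\ge\log\frac1{1-w}\ge\sup_{\lambda\ge0}\big(\lambda e-c\lambda^2(e^2+V)\big)=\frac{e^2}{4c(e^2+V)}\,.
\]
So $e^2\le16cwV$, and $\cG\subseteq\cV(4\sqrt c,1/(16c))$.

\emph{(c) implies (a).} The class $\cV(a,q_0)$ is invariant under increasing affine maps. So every member of $\gen{\cV(a,q_0)}$ is a sum of terms that are either Gaussian or in $\cV(a,q_0)$. Apply Lemma~\ref{lem:split} with $q$ small. A term that is Gaussian or has $w_l=0$ has $e_l=0$, and every other term satisfies (\ref{eq:visible}). By Cauchy--Schwarz,
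\[
\E[X]\le a\sum_l\sqrt{\frac{w_lV_l}{1-w_l}}+o(\sqrt q)\le(a+o(1))\sqrt q\,.
\]
Hence $p>0$ and $\rho\le1+a^2/2$, both for this model and for its submodel $\gen\cG$.

\emph{Equality.} Let $a>0$ and $q_0<1/2$. Put $P=(\delta_{-1}+\delta_1)/2$ and $Q_w=(1-w)P+w\delta_{a/\sqrt w}$. For small $w$, the only way to omit a mass in $(0,q_0]$ is to omit the far atom. So $Q_w\in\cV(a,q_0)$. Lemma~\ref{lem:aggregate} applies with $r=\sqrt w$, $\omega=1$ and $\theta=a$. Lemma~\ref{lem:smooth} then gives $b(q)\ge a\sqrt q$ for all $q$.
\end{proof}

\section{The entries of Table~\ref{tab:models}}\label{app:table}

Each listed class is a noise model. For the kurtosis bound, this holds because fourth cumulants add and $\kappa\ge3$. Log-concave laws are closed under convolution, their kurtosis is bounded by a universal constant, and their densities are at most the reciprocal of the standard deviation \citep{LV07}. The row for $\cV(a,q_0)$ is part of Theorem~\ref{thm:equiv}. Below, $Z\sim\gamma$ is independent of the variables added to it.

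\paragraph{Bounded kurtosis}
Lemma~\ref{lem:fourth} gives $b(q)=o(\sqrt q)$, so $\rho=1$. The same then holds for the Gaussian and log-concave models.

Let $p_\kappa<1/2$ solve $p_\kappa(1-p_\kappa)=1/(\kappa+3)$, which is the value in the table. A Bernoulli variable $Y$ with mean $p_\kappa$ has kurtosis $\kappa$. Taking $Z+MY$ with $M\to\infty$ shows that $p\le p_\kappa$.

Conversely, suppose that $b(q)=\infty$ for some $q<1/2$, and take laws within $q$ of $\gamma$ whose means diverge. By Chebyshev's inequality their variances diverge, and the ratios of mean to standard deviation stay bounded. So a subsequence of their standardisations converges to the law of some $X$ with mean $0$, variance $1$, $\E[X^4]\le\kappa$, and an atom of mass at least $1-q$ at some point $x$. Put $u=q/(1-q)<1$. Cantelli's inequality for $X$ and for $X^2$ gives $x^2\le u$ and $(1-x^2)^2\le(\kappa-1)u$. Hence $(1-u)^2\le(\kappa-1)u$, which rearranges to $q\ge p_\kappa$.

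\paragraph{Symmetric laws}
The mean is a median, so $\gamma(-\infty,b(q))\le1/2+q$ for $q<1/2$. Thus $b(q)=O(q)$, which gives $\rho=1$, and $p\ge1/2$. The mixtures $(\gamma+\cN(M,1))/2$ show that $p\le1/2$.

\paragraph{A Gaussian plus independent noise}
If the Gaussian part has variance $s^2$, then the density is at most $\varphi(0)/s$. Comparing the masses of $[-\sqrt q,\sqrt q]$ shows that a law within $q$ of $\gamma$ has $s\le1+o(1)$. Its variance is therefore at most $1+v+o(1)$. Now (\ref{eq:couple}) gives, in turn, $\mu=O(\sqrt q)$, $\E[(X-\mu)^2;D]\le v+o(1)$ and $\mu\le(\sqrt v+o(1))\sqrt q$. This is matched by $Z+\sqrt{v/q}\,Y$, where $Y$ is Bernoulli with mean $q$. So $\rho=1+v/2$.

In this model, and in the Gaussian and log-concave models, the density is at most a constant divided by the standard deviation. A law within $q<1$ of $\gamma$ puts mass at least $(1-q)/2$ on an interval that depends only on $q$. So its variance is bounded, and by Chebyshev's inequality so is its mean. Hence $p=1$.

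\paragraph{Models with $p=0$}
If $Y$ is Bernoulli with mean $q$, then $Z+MY$ is subgaussian, is within $q$ of $\gamma$, and has mean $Mq$. If $N_1$ and $N_2$ are independent Poisson variables with means $8w$ and $w$, then $Z+MN_1-2MN_2$ is infinitely divisible, has zero skewness, is within $9w$ of $\gamma$, and has mean $6wM$. In both cases let $M\to\infty$.

\end{document}
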